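# Counting the Living as Dead: Strategies for the Undiscounted Bandit With Delayed Responses

Claude

*Autonomous unpublished manuscript*

## Summary

Each of $n$ patients receives either a known treatment or an unknown treatment with geometric lifetimes. When a patient arrives, some earlier patients are still alive. How should they be counted? I show that in a long trial they should be counted as though they had just died. Record all $p$ of them as deaths, and let $H$ be the shortest horizon for which the unknown arm would be worth using if responses were immediate. In the delayed problem the unknown arm is optimal when $n\ge H+C$, and the known arm is uniquely optimal when $n\le H-C^{p+1}$. The constant $C$ depends on neither the data nor the horizon. This locates Eick's decision manifolds, for each $p$, to within $O(n^{-1/2})$ of a single success. Counting the living as dead eventually reproduces every selection of an optimal strategy, along a set of horizons of density one, provided the arms have equal means with probability zero.

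## 1. Introduction

### 1.1. The Information Bank

The model is that of Eick (1985, 1988a). One patient is treated at each of the times $0,\dots,n-1$. Lifetimes on arm $y$ have known mean $\kappa>0$. Given $\theta$, lifetimes on arm $x$ are independent with probabilities $(1-\theta)\theta^t$, $t=0,1,\dots$, and mean $m(\theta)=\theta/(1-\theta)$. The parameter has prior $\mu$ on $(0,1)$. The aim is to maximize the expected sum of the $n$ lifetimes.

In each period every living $x$-patient, including one just treated, either survives (a success) or dies (a failure). These outcomes are seen before the next selection. The survivors make up the *information bank*. The state $(s,f,p)$ lists the successes, the failures and the bank size. Thus $s$ is the total lifetime observed so far, and $f+p$ is the number of patients who have received $x$. I allow $s$ and $f$ to be any nonnegative reals.

Put $\theta_0=\kappa/(1+\kappa)$, so that $m(\theta_0)=\kappa$. I assume that $\int m\,d\mu<\infty$. I also assume that $\mu$ has mass on both sides of $\theta_0$, since otherwise one arm is always optimal.

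Theorem 3.1 of Eick (1985) gives, for each $p$, a manifold separating the states that favor $x$ from those that favor $y$. His inequality (3.2) says that a living patient favors $x$ at least as much as a dead one. Both results require each discount factor to be at least the sum of its successors, which for an undiscounted trial means $n\le2$. They do not locate the manifolds. My question is *how much* more a living patient counts than a dead one.

Eick (1988b), Wang (2000), and Wang and Bickis (2003) give further structural results for censored lifetimes. Caro and Yoo (2010) study indices when responses arrive in order. For other delay models, Hardwick, Oehmke, and Stout (2006) compute optimal designs, Chick, Forster, and Pertile (2017) use a diffusion approximation, and Guha, Munagala, and Pál (2010) obtain constant-factor approximations. Joulani, György, and Szepesvári (2013) and Schlisselberg et al. (2025) bound the regret added by delay. Such bounds on worth do not identify the optimal selection.

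Replacing pending responses by their least possible values is a known algorithmic device (Verma, Dai, and Low, 2022; Schlisselberg et al., 2025). It is related to the look-ahead rule of Thall et al. (1999), which waits when pending responses could change the decision. I know of no earlier result showing that it yields the Bayes optimal selections.

### 1.2. Summary of Results

Let $H(s,f)$ be the shortest horizon for which, with immediate responses, some strategy improves on always using $y$. The main result, Theorem 3.1, says that the optimal selection at $(s,f,p)$ changes from $y$ to $x$ within a bounded distance of the horizon $H(s,f+p)$. The bound depends on $p$ but not on $s$ or $f$. Ignoring the bank, or crediting it with even one further success, misplaces this horizon by at least a multiple of $\sqrt H$ when $H$ is large.

The reason is that arm $x$ can be resumed. Near the boundary, pausing only shortens a long horizon by one. Treating with $x$ risks a patient who would have been spared had the bank died. The proof shows that this risk outweighs the cost of the pause outside a bounded range of horizons.

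Section 2 studies $H$ and compares delayed with immediate responses. Section 3 proves the main result. Corollary 3.5 locates the manifolds, and Corollary 3.6 describes the whole course of an optimal trial.

## 2. The Break-even Horizon

### 2.1. Definition of H

Write $r=m-\kappa$ and

$$L_{s,f}(\theta)=\Big(\frac{\theta}{\theta_0}\Big)^s\Big(\frac{1-\theta}{1-\theta_0}\Big)^f,\qquad G(s,f)=\int rL_{s,f}\,d\mu .$$

Suppose a strategy starts from $(s,f,p)$ and selects $x$ an expected $N(\theta)$ times given $\theta$. Its *gain* is $\int rNL_{s,f}\,d\mu$. This is its worth minus $n\kappa$, multiplied by a positive number that depends only on $(s,f)$.

Let $v_n(s,f,p)$ be the largest gain with horizon $n$. Let $v_n^x$ and $v_n^y$ be the largest gains with the first selection prescribed, and put $\Delta_n=v_n^x-v_n^y$. This has the sign of Eick's $\Delta$. Arm $x$ is optimal when $\Delta_n\ge0$, and arm $y$ is uniquely optimal when $\Delta_n<0$.

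Let $X_1,X_2,\dots$ be the lifetimes of successive new $x$-patients, with partial sums $S_j$. Let $X$ be a generic lifetime and $Z_p$ a sum of $p$ independent lifetimes. Write $P_0,E_0$ for probability and expectation when $\theta=\theta_0$. Since $L$ is a likelihood ratio, future gains are averaged under $P_0$. In particular, for an event $A$ determined by $X_1,\dots,X_j$,

$$\int rP_\theta(A)L_{s,f}\,d\mu=E_0[G(s+S_j,f+j);A], \tag{2.1}$$

and $G(s+S_j,f+j)$ is a $P_0$-martingale. I will also use the elementary inequality

$$\int rN\varphi L_{s,f}\,d\mu\ge\int rNL_{s,f}\,d\mu\quad\text{if } N\ge0 \text{ and } r(\varphi-1)\ge0. \tag{2.2}$$

With immediate responses the bandit is a stopping problem (Bradt, Johnson, and Karlin, 1956; Berry and Fristedt, 1985). Its largest gain $W_n$, and its largest gain $Q_n$ when $x$ is selected first, satisfy

$$Q_n(s,f)=G(s,f)+E_0W_{n-1}(s+X,f+1),\qquad W_n=Q_n^+,\qquad Q_0=0.$$

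Thus

$$H(s,f)=\min\{n\ge1:Q_n(s,f)>0\}.$$

The gain $Q_n(s,f)$ is attained by giving $x$ to $T$ patients, where

$$T=\min\{j\ge1:Q_{n-j}(s+S_j,f+j)\le0\}\le n. \tag{2.3}$$

### 2.2. Properties of H

For $n\ge1$ put $h_n=W_n-W_{n-1}$ and $q_n=Q_{n+1}-Q_n$. Then $q_n(s,f)=E_0h_n(s+X,f+1)$.

The *bounded case* is that in which $m\le K$ almost surely for an integer $K>\kappa$. Equivalently, $\theta\le\theta_K=K/(1+K)$. Here $\mu$ may have total mass less than one. Constants $c,c_1,c_2,\dots$ depend only on $\kappa$ and $K$.

**Proposition 2.1.**

(a) The functions $h_n$ and $q_n$ are nonnegative and nondecreasing in $n$. Also $h_{n+1}\le q_n$, with equality where $Q_n>0$.

(b) The functions $G,Q_n,h_n,q_n$ are nondecreasing in $s$ and nonincreasing in $f$. In the bounded case they do not decrease when $(s,f)$ is replaced by $(s+K,f+1)$.

(c) $q_n(s+1,f)\le\theta_0^{-1}q_n(s,f)$.

*Proof.* We have $h_1=G^+$. By induction $q_n\ge0$ and $h_{n+1}=\min(Q_{n+1}^+,q_n)$. Jensen's inequality gives $q_1\ge G^+$, so $h_2\ge h_1$, and (a) follows by induction.

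For $G$, part (b) follows from (2.2), since $L_{K,1}$ increases on $(0,\theta_K]$. The recursions carry it to the other functions. Part (c) follows by restricting the expectation for $q_n(s,f)$ to $\{X\ge1\}$ and using lack of memory. □

Fix $\theta_0<\theta'<\theta''<1$ with $\mu[\theta',\theta'']>0$. The next bounds are crude, but they show that $H$ is finite and will let me remove the boundedness assumption.

**Proposition 2.2.** There is a constant $C_0\ge2$ for which the following hold, both for $\mu$ and for its restriction to any $(0,b]$ with $b\ge\theta''$.

(a) $G(s,f)>0$ if $s\ge C_0(f+1)$.

(b) $H(s,f)\le C_0^{f+1}$.

(c) $q_n(s,f)\ge C_0^{-(f+1)}$ if $Q_n(s,f)>0$.

*Proof.* With $a=r(\theta')\mu[\theta',\theta'']$,

$$G(s,f)\ge(1-\theta_0)^{-f}\{a(\theta'/\theta_0)^s(1-\theta'')^f-\kappa\}.$$

The expression in braces is at least 1 when $s\ge a'(f+1)$, for a suitable integer $a'$. This gives (a). Since $W_{n-1}\ge(n-1)G^+$,

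$$Q_n(s,f)\ge(1-\theta_0)^{-f}\{(n-1)\theta_0^{a'(f+2)}-\kappa\},$$

which gives (b).

For (c), put $H=H(s,f)\le n$. Proposition 2.1 gives

$$q_n(s,f)\ge\theta_0q_H(s+1,f)\ge\theta_0W_H(s+1,f)/H.$$

Use at $(s+1,f)$ the rule attaining $Q_H(s,f)>0$. It has $N\ge1$, so

$$W_H(s+1,f)\ge\int r\,(\theta/\theta_0-1)L_{s,f}\,d\mu\ge a(\theta'/\theta_0-1)(1-\theta'')^f.$$

Now use (b) and enlarge $C_0$. □

The next theorem says that one success is worth at least order $\sqrt n$ units of horizon.

**Theorem 2.3.** In the bounded case there is an integer $c_1\ge1$ with the following property. If $n\ge1$, $Q_{n+1}(s,f)>0$ and $\delta\ge c_1/\sqrt n$, then $Q_n(s+\delta,f)>0$. If also $\delta\le f$, then $Q_n(s,f-\delta)>0$.

*Proof.* Let $T$ be the rule (2.3) for horizon $n+1$. Put

$$N(\theta)=E_\theta(T\wedge n),\qquad \pi(\theta)=P_\theta(T=n+1),\qquad \psi=1+\pi/N.$$

Then $E_\theta T=N\psi$ and $1\le\psi\le1+1/n$. Since $T$ is nondecreasing in each lifetime, $N$ is nondecreasing. Hence

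$$\theta(\log\psi)'\le\frac{\theta\pi'}{E_\theta T}=\frac{E_\theta[S_n-nm;\,T=n+1]}{E_\theta T}.$$

Let $Y_i$ be the sum of $X_j-m$ over $2^i\le j<2^{i+1}$, $j\le n$. It is independent of $\{T\ge2^i\}$, and $(E_\theta Y_i^4)^{1/4}\le c2^{i/2}$. For $2^i\le n$, the inequalities of Hölder and Markov give

$$E_\theta[Y_i;T=n+1]\le c\,\pi^{3/4}P_\theta(T\ge2^i)^{1/4}2^{i/2}\le c\,n^{-3/4}2^{i/4}E_\theta T.$$

Summing over $i$ and enlarging $c$ gives $\theta(\log\psi)'\le c/\sqrt n$.

If $c_1\ge c$, the function $\varphi=(\theta/\theta_0)^\delta\psi(\theta_0)/\psi$ is therefore nondecreasing, and it equals 1 at $\theta_0$. By (2.2),

$$\psi(\theta_0)Q_n(s+\delta,f)\ge\int rN\psi\varphi L_{s,f}\,d\mu\ge Q_{n+1}(s,f)>0.$$

For the second assertion use $\varphi=\{(1-\theta_0)/(1-\theta)\}^\delta\psi(\theta_0)/\psi$. Now $\theta(\log\varphi)'\ge\delta m-c/\sqrt n$, which is nonnegative for $\theta\ge\theta_0/2$ if $c_1$ is large. For $\theta<\theta_0/2$ and large $c_1$,

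$$\varphi\le\Big(\frac{1-\theta_0}{1-\theta_0/2}\Big)^\delta\Big(1+\frac1n\Big)\le1.$$

So (2.2) applies again. □

In the bounded case put $k=K+c_1+1$.

### 2.3. Comparison With Delayed Responses

A delayed strategy can imitate (2.3) by selecting $y$ until the censored data settle the next decision. Simulation of an immediate-response strategy appears in other settings in Guha, Munagala, and Pál (2010) and Joulani, György, and Szepesvári (2013). What is needed here is that the pauses cost only a bounded amount of horizon.

**Theorem 2.4.** In the bounded case there is an integer $c_2$ such that

(a) $v_n(s,f,0)>0$ whenever $n\ge H(s,f)+c_2$;

(b) $v_n(s,f,0)\ge W_n(s,f)-c_2h_{n+1}(s,f)$ for all $n\ge0$.

*Proof.* Suppose $Q_n(s,f)>0$, and let $T$ be given by (2.3). Put

$$G_j=G(s+S_j,f+j),\qquad \Gamma=G_{n-1}1\{T=n\}\ge0,\qquad u=E_0\Gamma.$$

Treating one more patient when $T=n$ shows that $u\le q_n(s,f)=h_{n+1}(s,f)$. Since (b) is trivial when $W_n=0$, both parts follow from

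$$v_{n+\ell}(s,f,0)\ge W_n(s,f)+(\ell-c_2)u,\qquad \ell=0,1,\dots. \tag{2.4}$$

For $n=1$, always selecting $x$ proves (2.4). Assume $n\ge2$.

*Step 1: the strategy.* For $0\le j<n$ let $B_j$ be the largest integer $z\ge0$ with $Q_{n-j}(s+z,f+j)\le0$, or $-1$ if there is none. The rule $T$ stops early when $S_j\le B_j$. Theorem 2.3 and Proposition 2.1(b) give

$$B_0=-1,\qquad B_j\le B_{j-1}+k-1. \tag{2.5}$$

After $j<n$ patients have received $x$, select $x$ if and only if their observed total lifetime exceeds $B_j$. After $n$ have received it, always select $x$.

Run this strategy without a time limit. There is a $(j+1)$st $x$-patient exactly when $T>j\wedge(n-1)$. That patient is treated at time $j+D_j$, where $D_j$ counts the earlier selections of $y$ and is determined by $X_1,\dots,X_{j\wedge(n-1)}$. On $\{T=n\}$ every $D_j$ is at most $D=D_{n-1}$. Put $D=0$ elsewhere. By (2.1), the gain with horizon $n+\ell$ is

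$$\sum_{j<n+\ell}E_0[G_j;\ T>j\wedge(n-1),\ j+D_j<n+\ell].$$

Without the last restriction this sum is $W_n+\ell u$. Since $G_T\le0$ on $\{T<n\}$, optional stopping bounds the amount removed from term $j$ by $E_0[\Gamma;\,j+D\ge n+\ell]$. At most $D$ indices $j<n+\ell$ satisfy this inequality. It remains to prove

$$E_0[\Gamma D]\le c_2u. \tag{2.6}$$

*Step 2: a growth bound.* For integers $z\ge0$ define

$$u_{n-1}(z)=G^+(s+z,f+n-1),\qquad u_j(z)=1\{z>B_j\}E_0u_{j+1}(z+X)\quad(j<n-1).$$

These functions are nondecreasing, and $u_0(0)=u$. Lack of memory gives

$$u_j(z+1)\le\theta_0^{-1}u_j(z)\qquad(z>B_j,\ j<n-1). \tag{2.7}$$

I claim that, with $c_3=(1+K)\theta_0^{-k}$,

$$E_0u_j(z+X)\le c_3u_j(z)\qquad(z\ge B_j+2,\ j\le n-1). \tag{2.8}$$

First take $j=n-1$ and write $g=u_{n-1}$. Then $g(z-1)>0$, and for $i\ge0$,

$$g(z+i)-g(z+i-1)=\int r\Big(\frac\theta{\theta_0}-1\Big)\Big(\frac\theta{\theta_0}\Big)^iL_{s+z-1,f+n-1}\,d\mu\le\Big(\frac{\theta_K}{\theta_0}\Big)^ig(z).$$

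The inequality holds because the integrand is nonnegative and the integral at $i=0$ is at most $g(z)$. Since $P_0(X\ge i)=\theta_0^i$, it follows that $E_0g(z+X)\le(1+K)g(z)$.

With (2.5), this gives $u_{n-2}(z)\le(1+K)u_{n-1}(z+k)$ for every $z$. Backward induction, again using (2.5), gives $u_j(z)\le(1+K)u_{j+1}(z+k)$ for all $j<n-1$. For $z>B_j$ we obtain $E_0u_j(z+X)\le(1+K)u_j(z+k)$, and (2.7) completes the proof of (2.8).

*Step 3: each pause may be the last.* Call a selection of $y$ with a nonempty bank a *pause*. On $\{T=n\}$ all $D$ selections of $y$ are pauses.

Consider a pause at time $t$, with $j$ patients treated, observed total $z$, and bank size $p$. Then $B_{j-1}<z\le B_j$, so $z+k\ge B_j+2$. By (2.8), the conditional expectation of $\Gamma$ is

$$E_0u_j(z+Z_p)\le c_3^pu_j(z+k).$$

With conditional probability $(1+\kappa)^{-p}$ the entire bank dies in the next period. In that event $T=j$, $S_T=z$, and there are no further pauses. If the $i$th patient was in the bank, he had survived at least $j-i+1$ periods. So in that event

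$$p\le R:=\#\{i\le T:X_i\ge T-i+1\}.$$

These events are disjoint for different $t$. Summing over $t$ gives, with $c_4=(1+\kappa)c_3$,

$$E_0[\Gamma D]\le E_0[c_4^R\,u_T(S_T+k);\ T<n]. \tag{2.9}$$

*Step 4: the final bank is small.* Condition on $T=j<n$ and on $S_j$, which is at most $kj$ by (2.5). An index with $i-1<j/2$ is counted in $R$ only if $X_i>j/2$. At most $2k$ such indices are counted.

Now let $i-1\ge j/2$. Given only $S_i=w\le kj$, the vector $(X_1,\dots,X_i)$ is uniform on the nonnegative integer vectors with sum $w$. Hence, for $l\le w$,

$$P_0(X_i\ge l\mid S_i=w)=\prod_{a=0}^{l-1}\frac{w-a}{w-a+i-1}\le\rho^l,\qquad\rho=\frac{2k}{2k+1}.$$

Conditioning also on $T=j$ and on $X_{i+1},\dots,X_j$ multiplies the law of $S_{i-1}$ by the weight

$$P_0(S_a>B_a\text{ for all }a\le i-1\mid S_{i-1}).$$

This weight is nondecreasing in $S_{i-1}$. Indeed, the uniform vectors with successive sums can be generated by successive draws from a Pólya urn; this is a case of a theorem of Efron (1965). The extra conditioning therefore makes $X_i$ stochastically smaller, and the bound $\rho^l$ persists. Revealing $X_j,X_{j-1},\dots$ in turn gives

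$$E_0[c_4^R\mid T=j,S_j]\le c_4^{2k}\prod_{l\ge1}(1+c_4\rho^l)<\infty. \tag{2.10}$$

Finally, $u_j(S_j+k)$ stopped at $T\wedge(n-1)$ is a nonnegative martingale. By (2.7),

$$E_0[u_T(S_T+k);T<n]\le u_0(k)\le\theta_0^{-k}u.$$

Together with (2.9) and (2.10), this proves (2.6). □

## 3. Characterization of Optimal Strategies

### 3.1. The Optimal Selection

**Theorem 3.1.** There is an integer $C$, depending only on $\mu$ and $\kappa$, such that the following hold at every state $(s,f,p)$ and for every horizon $n\ge1$.

(a) If $n\ge H(s,f+p)+C$, or if $H(s,f+p)=1$, then arm $x$ is optimal.

(b) If $n\le H(s,f+p)-C^{p+1}$, then arm $y$ is uniquely optimal.

In the bounded case $C$ depends only on $\kappa$ and $K$.

Lemmas 3.2 and 3.3 prove the two parts in the bounded case. Lemma 3.4 removes the bound. Throughout, $\bar f=f+p$.

**Lemma 3.2.** Part (a) holds in the bounded case.

*Proof.* Write $H=H(s,\bar f)$. If $H=1$, then $G(s,f)\ge G(s,\bar f)>0$. Replacing an initial $y$ by $x$ and ignoring that patient then increases the gain.

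Now let $n\ge H+c_1^2+c_2+1$. By Theorem 2.3, shortening the horizon by $d$ can be offset by adding at most $2c_1\sqrt d\le d+c_1^2$ successes. So for integers $z\ge0$,

$$H(s+z,\bar f)\le\max\{1,\ H-z+c_1^2\}. \tag{3.1}$$

Let $\tau$ be a deterministic strategy that is optimal after every history. I claim that $\tau$ is certain to select $x$ at some time. Suppose instead that it selects only $y$ along some history.

If the bank first becomes empty at a time $t\le n-1$, the state is then $(s+z,\bar f,0)$ with $z\ge t-1$. No more data arrive, so optimality requires $v_{n-t}(s+z,\bar f,0)=0$. But (3.1) shows that either $G(s+z,\bar f)>0$ or $n-t\ge H(s+z,\bar f)+c_2$. In both cases the value is positive, in the second by Theorem 2.4(a).

If the bank is nonempty at time $n-1$, it has supplied at least $n-1$ successes. By (3.1), $G$ is positive at that time, and $y$ is not optimal. This proves the claim.

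Suppose $\tau$ begins with $y$. Give $x$ to the first patient instead, set his record aside, and follow $\tau$. When $\tau$ first calls for $x$, select $y$. From then on supply $\tau$ with the record that was set aside, period by period, as though that patient had just been treated. Each part of the record is available by the time it is needed. The new strategy has the same $N(\theta)$ as $\tau$, so it is optimal, and it begins with $x$. □

**Lemma 3.3.** Part (b) holds in the bounded case. More precisely, there are $C$ and $c_7$, depending only on $\kappa$ and $K$, such that $n\le H(s,\bar f)-C^{p+1}$ implies

$$\max\{\Delta_n(s,f,p),\,Q_n(s,\bar f)\}\le-c_7^{-(p+1)}q^*<0. \tag{3.2}$$

Here $q^*=q_j(\sigma,\bar f)$ for some $j$ and $\sigma\ge0$ with $Q_j(\sigma,\bar f)>0$.

*Proof.* I suppress the argument $\bar f$ of $Q,W,h,q$. Let $Z=Z_p$ be the total remaining lifetime of the bank. Revealing all lifetimes immediately cannot reduce the best gain, so

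$$v_n^x\le E_0Q_n(s+Z).$$

For a lower bound on $v_n^y$, select $y$ for $Z+1$ periods and then proceed optimally. This is feasible because the bank is empty by then. Theorem 2.4(b) and Proposition 2.1(a) give

$$v_n^y\ge E_0v_{(n-Z-1)^+}(s+Z,\bar f,0)\ge E_0[W_n(s+Z)-(Z+1+c_2)h_{n+1}(s+Z)].$$

Subtract, and in $E_0(Q_n-W_n)(s+Z)$ keep only the term $Z=0$. Since $W_n(s)=0$,

$$\Delta_n\le(1+\kappa)^{-p}Q_n(s)+(1+c_2)E_0[(Z+1)h_{n+1}(s+Z)]. \tag{3.3}$$

Let $e$ be the least nonnegative integer with $Q_{n+1}(s+e)>0$. Then $e\ge1$ if $C\ge2$, and $h_{n+1}(s+z)=0$ for integers $0\le z<e$. Put $q^*=q_{n+p+1}(s+e)$, which is positive by Proposition 2.2(c).

Whenever $Q_j(\sigma)>0$, Proposition 2.1 gives

$$E_0h_j(\sigma+X)\le E_0h_j(\sigma+K+X,\bar f+1)=q_j(\sigma+K)\le\theta_0^{-K}h_{j+1}(\sigma).$$

Using this $p+1$ times gives $E_0h_{n+1}(s+e+Z_{p+1})\le\theta_0^{-K(p+1)}q^*$. The negative binomial probabilities satisfy

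$$(z+1)P_0(Z_p=z)\le(p+1)(1+\kappa)P_0(Z_{p+1}=z)$$

and

$$\frac{P_0(Z_{p+1}=e+i)}{P_0(Z_{p+1}=i)}\le\binom{e+p}{p}\theta_0^e\le\frac{\theta_0^{e/2}}{(1-\sqrt{\theta_0})^{p+1}}.$$

Substitution in (3.3) gives, for some $c_5\ge1$,

$$(1+\kappa)^p\Delta_n\le Q_n(s)+c_5^{p+1}\theta_0^{e/2}q^*. \tag{3.4}$$

Choose $c_6\ge k$ so that $2c_5\theta_0^{c_6/2}\le\theta_0^k$. There are two cases.

Suppose $e\ge c_6(p+1)$, and put $\sigma=s+e-k(p+1)\ge s$. Then $Q_{n+p+2}(\sigma)\le0$, since otherwise $p+1$ applications of Theorem 2.3 would give $Q_{n+1}(s+e-1)>0$. Hence

$$Q_n(s)\le Q_{n+p+1}(\sigma)\le-q_{n+p+1}(\sigma)\le-\theta_0^{k(p+1)}q^*.$$

The last term of (3.4) is at most $\frac12\theta_0^{k(p+1)}q^*$.

Suppose $e<c_6(p+1)$, and put $\ell=C^{p+1}-1$. Then $Q_{n+\ell}(s)\le0$. If $C$ is large enough, independently of $p$, Proposition 2.1 gives

$$Q_n(s)\le-(\ell-p-1)q_{n+p+1}(s)\le-(\ell-p-1)\theta_0^{c_6(p+1)}q^*\le-2c_5^{p+1}q^*.$$

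In both cases (3.2) follows, with $c_7=2(1+\kappa)\theta_0^{-k}$. □

**Lemma 3.4.** Theorem 3.1 holds without the boundedness assumption.

*Proof.* Choose $K$ so large that $\theta_K\ge\theta''$ and

$$\eta:=\max\Big\{\frac{1-\theta_K}{1-\theta_0},\ \int_{\theta>\theta_K}m\,d\mu\Big\}\le\tfrac12\big(C_0^2\theta_0^{-C_0}\big)^{-2}.$$

A tilde marks quantities computed from the restriction of $\mu$ to $(0,\theta_K]$. Restriction lowers the gain of any strategy at $(s,f,p)$ by an amount between $0$ and $n\theta_0^{-s}\eta^{f+1}$. In particular $H\le\tilde H$.

Choose $M\ge1$ with $2^M\ge c_7$. Take an integer $C\ge C_0^{M+1}$ large enough for Lemmas 3.2 and 3.3, and suppose

$$1\le n\le\tilde H(s,\bar f)-C^{p+1}.$$

Proposition 2.2 gives $s<C_0(\bar f+1)$, $n\le C_0^{\bar f+1}$ and $C^{p+1}<C_0^{\bar f+1}$. The last inequality implies $f>M(p+1)$, so $\bar f+1\le2(f+1)$. Consequently

$$n\theta_0^{-s}\eta^{f+1}\le2^{-(f+1)}C_0^{-(\bar f+1)}<c_7^{-(p+1)}\tilde q^*,$$

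where the final step uses Proposition 2.2(c). The effect of restriction is smaller than the margin in (3.2). Hence $\Delta_n(s,f,p)<0$ and $Q_n(s,\bar f)<0$.

Since $H\le\tilde H$, the first conclusion proves (b). The second, with $p=0$, gives

$$H\le\tilde H\le H+C. \tag{3.5}$$

The proof of Lemma 3.2 applies to $\mu$ with $\tilde H$ in place of $H$. It needs only the positivity of certain values of $G$ and $v$, and we have $G\ge\tilde G$ and $v\ge\tilde v$. So $x$ is optimal when $n\ge\tilde H(s,\bar f)+C$, and hence when $n\ge H(s,\bar f)+2C$. The argument for $H=1$ did not use boundedness. Replace $C$ by $2C$. □

### 3.2. The Manifolds

Theorem 2.3 and (3.5) give a constant $C_1$ such that, for integers $n,\ell\ge1$ and $\delta\ge C_1\ell/\sqrt n$,

$$H(s,f)\le n+\ell\quad\Longrightarrow\quad H(s+\delta,f)\le n\ \text{ and }\ H(s,f-\delta)\le n. \tag{3.6}$$

The second conclusion requires $\delta\le f$.

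Taking $\delta=1$ shows that one more success, or one fewer failure, lowers a large $H$ by at least a multiple of $\sqrt H$. Thus, for fixed $p\ge1$, Theorem 3.1 fails if $H(s,f+p)$ is replaced by $H(s+1,f+p)$ or by $H(s,f)$.

The exponential dependence on $p$ is also necessary. Every rule beginning with $x$ has $1\le N\le n$, so

$$H(s,f)\ge\int r^-L_{s,f}\,d\mu\Big/\int r^+L_{s,f}\,d\mu. \tag{3.7}$$

Fix $s$ with $G(s,0)>0$. Then $x$ is optimal at $(s,0,p)$ for every $n$ and $p$, while (3.7) shows that $H(s,p)$ grows exponentially in $p$.

Let $\beta_n(f)=\inf\{s\ge0:H(s,f)\le n\}$ be the decision boundary for immediate responses.

**Corollary 3.5.** There is a constant $C_2$, with the same dependence as $C$, such that the following hold.

(a) Arm $x$ is optimal at $(s,f,p)$ if $s>\beta_n(f+p)+C_2/\sqrt n$. Arm $y$ is uniquely optimal if $s<\beta_n(f+p)-C_2^{p+1}/\sqrt n$.

(b) Suppose $n\ge C_2^{p+1}$ and $x$ is optimal at $(s,f,p)$. Then $x$ is optimal at $(s+1,f^*,p^*)$ whenever $f^*+p^*\le f+p$. It is also optimal at $(s,f^*,p^*)$ whenever $f^*+p^*\le f+p-1$.

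*Proof.* Under the first hypothesis in (a), $H(s-C_2/\sqrt n,\bar f)\le n$. Since $\max(1,n-C)\ge n/(C+1)$, relation (3.6) gives $H(s,\bar f)\le\max(1,n-C)$ for large $C_2$. Theorem 3.1(a) applies.

Conversely, if $x$ is optimal then $H(s,\bar f)<n+C^{p+1}$. By (3.6), $\beta_n(\bar f)\le s+C_1C^{p+1}/\sqrt n$. This completes (a).

For (b), apply (3.6) with horizon $n-C$, $\ell=C+C^{p+1}$ and $\delta=1$. Then use Theorem 3.1(a), whose constant does not depend on the bank size. □

On the integer states, (b) gives Eick's threshold structure in $s$ and $f$ for undiscounted trials, for all banks up to a multiple of $\log n$.

### 3.3. The Course of the Trial

Start at $(0,0,0)$. Let $\sigma_n$ be the strategy that counts the living as dead: at time $t$ it selects $x$ if and only if $H(s,f+p)\le n-t$. Let $\tau_n$ be the optimal strategy that breaks ties in favor of $x$. Run all these strategies with the same $\theta$ and the same lifetimes $X_1,X_2,\dots$.

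**Corollary 3.6.** Suppose $\mu\{\theta_0\}=0$. There is a nonrandom set $\mathcal N$ of integers, of density one, such that almost surely $\sigma_n$ and $\tau_n$ make the same $n$ selections for all sufficiently large $n\in\mathcal N$.

*Proof.* Let $\mathcal N$ consist of those $n$ for which $|n-H(s,f)|>2\sqrt n$ for all integers $0\le s,f\le(\log n)^2$. Only $O(\sqrt n\log^4n)$ integers up to $n$ are excluded.

Almost surely $\theta$ lies in the support of $\mu$ and differs from $\theta_0$. Suppose $s_j/j\to m(\theta)$. The function $L_{s_j,j}$ is unimodal, equals 1 at $\theta_0$, and grows exponentially in $j$ on a neighborhood of $\theta$. For large $j$ it is therefore at most 1 on the other side of $\theta_0$. If $\theta>\theta_0$, it follows that $H(s_j,j)=1$ eventually. If $\theta<\theta_0$, then $H(s_j,j)$ grows exponentially by (3.7).

Suppose $\theta>\theta_0$. When $x$ is always selected, the observed total at time $j$ is $s_j=\sum_{i\le j}\min(X_i,j-i+1)$. The strong law and truncation give $s_j/j\to m(\theta)$. So $H(s_j,j)=1$ for all but finitely many $j$. By Theorem 3.1(a), both strategies select $x$ throughout when $n$ is large.

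Suppose $\theta<\theta_0$. The strategy $\sigma_n$ treats a $(j+1)$st patient with $x$ only if $H(S_j,j)\le n$. So it treats $J=O(\log n)$ patients with $x$. By time $S_J+J=O(\log n)$ it has selected $y$ with an empty bank, and the state never changes again.

The patients in the bank have distinct positive ages. Its size is therefore at most $\max_{i\le J}X_i=O(\log\log n)$, and $C^{p+1}\le\sqrt n$ at every state visited when $n$ is large. For large $n\in\mathcal N$, the remaining horizon differs from $H(s,f+p)$ by more than $\sqrt n$ up to and including the first selection of $y$ with an empty bank. After that the difference only grows. Theorem 3.1 shows that $\tau_n$ agrees with $\sigma_n$ at every stage. □

## 4. Discussion

Delay adds the bank size to the state and destroys the stopping property. In a long undiscounted trial the optimal selections nevertheless come from the classical stopping problem. Outside a strip narrower than one success, and for banks up to a multiple of $\log n$, they depend only on the total observed lifetime and the number of patients treated with $x$. As far as the choice of arm is concerned, Eick's inequality between a living patient and a dead one becomes an equality.

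The results concern the sign of $\Delta$ and make no claim about its monotonicity. The constants supplied by the proofs are very large, and I have not found the best base in the bound $C^{p+1}$. Lemma 3.2 moves a selection of $x$ to an earlier time without changing its worth, so it relies on uniform discounting. I have not proved the corresponding theorem for geometric discounting with factor near one.
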